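# Being Bayesian Across a Cut Bounds the Confidence of ReLU Networks at Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian distribution over the weights is known to keep the confidence of a ReLU classifier below one along rays to infinity. The available bounds are asymptotic, and they concern a probit formula applied to a last-layer or linearized model. We determine the optimal bound in terms of the relative noise of the weights. Regard the network as an electrical circuit in which the resistance of a weight is its noise-to-signal ratio, and let $R$ be the effective resistance between the inputs and the output. The confidence of the linearized binary classifier is at most $\Phi(1/\sqrt R)$ at every input, and this constant is sharp on every graph and for every pattern of resistances. We also obtain the sharp multi-class constant for the exact softmax integral. Without linearization, the earlier all-layer bound is false. We replace it by bounds on the exact predictive distribution. For mean-field Gaussians these depend on a minimum cut, and their exponent is optimal for multilayer perceptrons.

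## 1 Introduction

A classifier should not be certain about inputs unlike anything it has seen. Point-estimated ReLU networks violate this requirement: along almost every ray, their confidence tends to one (Hein et al., 2019). Kristiadi, Hein and Hennig (2020) proved that a Gaussian distribution over all weights, or over the last layer alone, bounds this limit away from one. Their theorem treats two classes and uses two approximations: the network is linearized in its weights, and the predictive integral is replaced by the probit formula. Eschenhagen et al. (2021) extended the last-layer bound to several classes, for bias-free networks and a multi-class probit formula.

These results leave several questions open. What is the best possible constant? Which sets of weights, besides the last layer, are enough? Does the guarantee hold for the predictive distribution itself?

Our starting point is a known conservation law. At each hidden unit, the products of weights and partial derivatives sum to the same value over the incoming and the outgoing edges (Tanaka et al., 2020). These products therefore form a current, and its total strength is the logit. We show that the predictive variance dominates the energy of this current. Conversely, every current can be approximated by the current of some ReLU network on the same graph. The worst-case confidence is thus the value of a classical energy minimization problem.

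We make three contributions:

1. We bound the confidence of the linearized model at every input by an effective resistance, and prove that the bound is optimal. For independent weights it is nontrivial exactly when the random weights separate the inputs from the output.
2. We prove an optimal multi-class bound that does not approximate the softmax integral.
3. We bound the exact, non-linearized predictive distribution for any number of classes, and find the optimal exponent for binary mean-field multilayer perceptrons.

Section 2 states the results, Section 3 reviews earlier work, and Section 4 gives examples. Appendix A contains all proofs.

## 2 Analysis

### 2.1 Preliminaries

**Definitions.** We write $\sigma$ for the logistic function, $\Phi$ for the standard normal distribution function, and $\odot$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We put $1/0=\infty$.

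A *ReLU network* is a finite directed acyclic graph whose nodes $v$ carry vectors $a_v$. An edge $e$ runs from $e^-$ to $e^+$. The *inputs* are the data nodes, which carry the coordinates of $x\in\mathbb R^n$, and one node carrying the constant $1$. Edges leaving the latter are *bias edges*. Every other node computes

$$h_v=\sum_{e^+=v}W_e\,a_{e^-},\qquad a_v=\psi_v(h_v).$$

The domain of $\psi_v$ is partitioned into finitely many convex cones, and $\psi_v$ is linear on each. This covers ReLU, leaky ReLU, and max and average pooling. There are $k$ scalar *outputs*, which have $\psi_v=\mathrm{id}$ and no outgoing edges. They hold the logits $f_\theta(x)\in\mathbb R^k$, and $k=1$ means binary classification. The remaining nodes are *hidden*. We assume that every non-input node is reachable from a data node and that every hidden node reaches an output.

Each $W_e$ is a linear function of its own parameter block $\theta_e$, so convolutions are allowed. An edge is *dense* if its parameters are the entries of $W_e$. A node may be a neuron, a channel or a whole layer, and each such description of a network gives a valid bound below.

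Let $\theta\sim\mathcal N(\mu,\Sigma)$ and $M_e=\mathbb E W_e$. The covariance may be singular. In particular, *fixed* edges such as skip connections have variance zero. The linearized logits are

$$F(x)=f_\mu(x)+\nabla_\theta f_\theta(x)\big|_\mu^{\top}(\theta-\mu).$$

As in backpropagation, the gradient uses at each node the linear piece whose cone contains $h_v$. We consider two predictive distributions,

$$p^{\rm lin}(x)=\mathbb E\,\mathrm{softmax}(F(x)),\qquad p^{\rm ex}(x)=\mathbb E\,\mathrm{softmax}(f_\theta(x)).$$

For $k=1$, read $\mathrm{softmax}(t)$ as $(\sigma(t),\sigma(-t))$. Their largest entries are the *confidences* $\mathrm{conf}^{\rm lin}(x)$ and $\mathrm{conf}^{\rm ex}(x)$. The probit approximation of $\mathrm{conf}^{\rm lin}(x)$ for $k=1$ is $\sigma(|z(x)|)$, where

$$z(x)=\frac{f_\mu(x)}{\sqrt{1+\frac\pi8\operatorname{Var}F(x)}} .$$

We call $x$ *saturating* if the confidence of the point estimate $f_\mu$ at $\delta x$ tends to one as $\delta\to\infty$.

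**Problem statement.** The result to be improved is the following.

**Theorem 2.1** (Kristiadi et al., 2020, Theorems 2.3 and 2.4). *Let $k=1$, with at least $n$ parameters. Write $f_\mu(\delta x)=\delta u^\top x+\mathrm{const}$ on the linear region containing $\delta x$ for large $\delta$, and let $J=\partial u/\partial\theta$ at $\mu$. Then*

$$\lim_{\delta\to\infty}|z(\delta x)|\le\frac{\|u\|}{s_{\min}(J)\sqrt{\frac\pi8\lambda_{\min}(\Sigma)}}.\tag{1}$$

*If only the last layer is random, with distribution $\mathcal N(\mu,\Sigma)$, the limit is at most $\|\mu\|/\sqrt{\frac\pi8\lambda_{\min}(\Sigma)}$.*

The bound (1) changes from region to region. It says nothing when $\Sigma$ is singular or $J$ has deficient rank. We seek one constant that works for all inputs.

**The circuit.** A positive semidefinite matrix $\Gamma$, indexed by the edges, is an *edge resistance matrix* for $\mathcal N(\mu,\Sigma)$ if, for all vectors $(a_v)$ and $(\beta_v)$ of matching dimensions,

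$$\operatorname{Var}\Big(\sum_e\beta_{e^+}^\top W_ea_{e^-}\Big)\ge j^\top\Gamma j,\qquad\text{where } j_e=\beta_{e^+}^\top M_ea_{e^-}.\tag{2}$$

When the edges are single weights with nonzero means, equality holds for the relative covariance $\Gamma_{ee'}=\Sigma_{ee'}/(\mu_e\mu_{e'})$. The next lemma covers the usual posteriors. In it, edges that are fixed or have $M_e=0$ receive zero rows and columns, and $\Sigma$ refers to the edges that are not fixed.

**Lemma 2.2** (Edge resistances). *Each of the following satisfies (2).*

*(a) If $\Sigma\succ0$, take $\Gamma=(P^\top\Sigma^{-1}P)^{-1}$. Column $e$ of $P$ equals $\mu_e$ on block $e$ and zero elsewhere.*

*(b) If the blocks are independent, take $\Gamma=\operatorname{diag}(1/c_e)$, where each conductance $c_e\in(0,\infty]$ is infinite or satisfies*

$$(\beta^\top M_ea)^2\le c_e\operatorname{Var}(\beta^\top W_ea)\quad\text{for all }a,\beta.\tag{3}$$

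*If $\Sigma_e\succ0$, one may use $c_e=\mu_e^\top\Sigma_e^{-1}\mu_e$. If $W_e$ is matrix normal with row and column covariances $U,V\succ0$, one may use $c_e=\|U^{-1/2}M_eV^{-1/2}\|^2$.*

*(c) If the edges are dense and $\Sigma\succeq\lambda I$, take $\Gamma=\operatorname{diag}(\lambda/\|M_e\|^2)$.*

A real vector $j$ indexed by the edges is a *flow* if its sums over the incoming and outgoing edges agree at every hidden node. Its entries may be negative. It *delivers* $t\in\mathbb R^k$ if its sum over the edges into output $i$ is $t_i$ for each $i$. The *effective resistance* is the positive semidefinite $k\times k$ matrix $R$ with

$$t^\top Rt=\min\{j^\top\Gamma j:\ j\text{ is a flow delivering }t\}.\tag{4}$$

Restricting (4) to flows that vanish on the bias edges defines $R_\infty\succeq R$. Both matrices come from a least-squares problem that does not involve $x$. For $k=1$ and diagonal $\Gamma$, (4) is Thomson's principle for the resistance between the inputs, wired together, and the output (Lyons and Peres, 2016).

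### 2.2 Main Results

Throughout, $\Gamma$ is any edge resistance matrix for the given Gaussian.

**Theorem 2.3** (Binary classification). *Let $k=1$. For every $x\in\mathbb R^n$,*

$$|z(x)|\le\sqrt{\frac{8}{\pi R}}\qquad\text{and}\qquad\mathrm{conf}^{\rm lin}(x)\le\Phi\Big(\frac1{\sqrt R}\Big).$$

*If $x$ is saturating, the upper limits of $|z(\delta x)|$ and $\mathrm{conf}^{\rm lin}(\delta x)$ as $\delta\to\infty$ obey the same bounds with $R_\infty$ in place of $R$.*

For several classes, let $Y\sim\mathcal N(\mathbf 1,R)$ and define

$$B_i(R)=\sup_{b\in\mathbb R^k}\ \mathbb P\big(b_iY_i>b_lY_l\text{ for all }l\ne i\big).$$

**Theorem 2.4** (Multi-class classification). *Let $k\ge2$. For every $x\in\mathbb R^n$ and every class $i$,*

$$p_i^{\rm lin}(x)\le B_i(R).$$

*If $x$ is saturating, then $\limsup_{\delta\to\infty}p_i^{\rm lin}(\delta x)\le B_i(R_\infty)$. For every $l\neq i$ whose $2\times2$ principal submatrix $R_{\{i,l\}}$ is invertible,*

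$$B_i(R)\le\Phi\Big(\sqrt{\mathbf 1^\top R_{\{i,l\}}^{-1}\mathbf 1}\Big)<1 .$$

Both theorems rest on a decomposition. At each input, $F(x)$ has the distribution of $f_\mu(x)\odot Y$ plus independent centered noise. The weight distribution thus multiplies the logits by random factors whose law does not depend on $x$, and the remaining noise cannot push the confidence above the bound.

The constants cannot be lowered, even when the graph and the whole matrix $\Gamma$ are known.

**Theorem 2.5** (Optimality). *Fix a graph with dense edges and coordinatewise ReLU hidden nodes of dimension at least $k$. If $k\ge2$, assume that each output has exactly one incoming non-bias edge and that these edges leave the same hidden node. Fix any $\Gamma\succeq0$, and consider all Gaussians for which $\Gamma$ is an edge resistance matrix.*

*The suprema of the limits in Theorems 2.3 and 2.4, over these Gaussians and over saturating $x$, equal $\sqrt{8/(\pi R_\infty)}$, $\Phi(1/\sqrt{R_\infty})$ and $B_i(R_\infty)$, respectively. For $k=1$, the two bounds in terms of $R$ likewise equal the suprema over these Gaussians and all inputs.*

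We next compare with Theorem 2.1.

**Corollary 2.6** (Last layer and series law). *Let $k=1$.*

*(a) Let $f=w^\top\phi(x)$, with a fixed ReLU network $\phi$ and $w\sim\mathcal N(\mu,\Sigma)$, $\Sigma\succ0$. Then at every input*

$$\tfrac\pi8 z(x)^2\le\mu^\top\Sigma^{-1}\mu\le\|\mu\|^2/\lambda_{\min}(\Sigma).$$

*(b) For a multilayer perceptron with $L\ge2$ dense layers, $\Sigma\succ0$ and saturating $x$,*

$$\lim_{\delta\to\infty}|z(\delta x)|\le\Big(\frac\pi8\,\lambda_{\min}(\Sigma)\sum_{\ell=1}^L\frac1{\|M_\ell\|^2}\Big)^{-1/2}.$$

*If fewer than $n$ units of the first hidden layer are eventually active on the ray, the summand with $\ell=1$ may be replaced by $s_{\min}(J)^2/\|u\|^2$.*

In the last situation, (1) accounts for one of $L$ resistors in series. The new bound is strictly smaller, by a factor $\sqrt L$ when the summands are equal. In other situations (1) can be smaller on a particular ray, since it uses the linear region of that ray.

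The theorems also tell us which weights have to be random.

**Corollary 2.7** (Cuts). *Let $k=1$ and let $\Gamma$ be diagonal. Then $R>0$ if and only if every undirected path from an input to the output contains an edge with $\Gamma_{ee}>0$. The same holds for $R_\infty$ after deleting the bias edges.*

Any separating set of random weights therefore suffices, and the last layer is one example. If there is no such set, Theorem 2.5 excludes every bound below one that depends only on the graph and $\Gamma$.

### 2.3 The Exact Predictive Distribution

When only the last layer is random, $F=f_\theta$, so the preceding results are exact. With random hidden layers, linearization can be misleading even for a well-conditioned covariance.

**Proposition 2.8** (Failure of the linearized bound). *For every $\varepsilon>0$ there are a binary network with one hidden layer, a Gaussian with $\frac12I\preceq\Sigma\preceq\frac32I$, and an input $x$ with the following properties. The confidence bound given by (1) is at most $\frac12+\varepsilon$, while $\lim_{\delta\to\infty}\mathrm{conf}^{\rm ex}(\delta x)\ge1-\varepsilon$.*

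The example uses correlation between the last layer and the hidden layer. The trace term below accounts for such correlation.

**Theorem 2.9** (Arbitrary covariance). *Let $w\in\mathbb R^d$ collect the parameters of the edges into the output. If $k\ge2$, use the edges into output $i$ and any one other output. Let $w\sim\mathcal N(\mu_w,\Sigma_w)$, and suppose that its conditional covariance $Q$ given the other parameters is positive definite. Then for every $x$,*

$$p_i^{\rm ex}(x)\le\Phi\Big(\sqrt{\mu_w^\top Q^{-1}\mu_w+\operatorname{tr}(Q^{-1}\Sigma_w)-d}\Big).$$

For mean-field Gaussians the last layer again need not be random. Given conductances as in (3), define the minimum directed cut

$$\kappa=\min_{\mathcal C}\sum_{e^-\notin\mathcal C,\ e^+\in\mathcal C}c_e,$$

where $\mathcal C$ ranges over the sets of non-input nodes that contain all outputs. Let $N$ be the total number of hidden and output neurons.

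**Theorem 2.10** (Mean-field covariance). *Suppose that the edges are dense, all parameters are independent, and the hidden nodes apply ReLU coordinatewise.*

*(a) For every $k$ and every $x$,*

$$\mathrm{conf}^{\rm ex}(x)\le1-\tfrac12\,\Phi\big(-\sqrt{\kappa/N}\big)^N .$$

*(b) Take a binary bias-free multilayer perceptron of any depth and widths, and any layer conductances $c_1,\dots,c_L\in(0,\infty)$, so that $\kappa=\min_\ell c_\ell$. Some mean-field Gaussian with these conductances and some $x$ satisfy*

$$\lim_{\delta\to\infty}\mathrm{conf}^{\rm ex}(\delta x)\ge\mathbb P(\chi^2_N<\kappa).$$

*Consequently, if $\kappa\ge N$, the infimum $G$ of $1-\mathrm{conf}^{\rm ex}(x)$ over these Gaussians and all inputs satisfies*

$$\tfrac12\Big(\frac{8\pi\kappa}{N}\Big)^{-N/2}\mathrm e^{-\kappa/2}\ \le\ G\ \le\ \Big(\frac{\mathrm e\kappa}{N}\Big)^{N/2}\mathrm e^{-\kappa/2}.$$

Fix such a network, give every layer conductance $c$, and let $c\to\infty$. The worst-case gap to full confidence is $\mathrm e^{-(1+o(1))c/2}$ for the exact model and $\mathrm e^{-(1+o(1))c/(2L)}$ for the linearized one. Linearization divides the exponent by the depth.

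### 2.4 Laplace Approximations

Let $k=1$, let $(x_i,t_i)_{i=1}^m$ be the training data with $t_i\in\{0,1\}$, and let $\rho_i=(2t_i-1)f_\mu(x_i)$ be the margins. On the trainable parameters, the generalized Gauss–Newton Laplace approximation has precision

$$\Sigma^{-1}=\sigma_0^{-2}I+\sum_{i=1}^m\sigma'(\rho_i)\,d_id_i^\top,\qquad d_i=\nabla_\theta f_\theta(x_i)\big|_\mu .$$

Assume that the edges into the output are trainable and that $M_e\neq0$ on all trainable edges. Put

$$C_0=\min_g\sum_{e\text{ trainable}}\|\mu_e\|^2\big(g(e^+)-g(e^-)\big)^2 .$$

Here $g$ ranges over the real functions on the nodes that are $0$ on the inputs, $1$ on the output, and equal at the two ends of each fixed edge.

**Proposition 2.11** (Laplace). *With $\Gamma$ from Lemma 2.2(a),*

$$\frac1R\le\frac{C_0}{\sigma_0^2}+\sum_{i=1}^m\sigma'(\rho_i)\rho_i^2 .$$

*If the log-posterior with prior $\mathcal N(0,\sigma_0^2I)$ is stationary at $\mu$ in the last-layer parameters, then*

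$$\mathrm{conf}^{\rm lin}(x)\le\Phi(\sqrt m)\quad\text{for every }x .$$

*In this last bound, $m$ cannot be replaced by $0.46\,m$.*

The bound $\Phi(\sqrt m)$ depends on neither the architecture, the prior variance nor the scale of the data.

## 3 Related Work

The closest work is that of Kristiadi et al. (2020) and Eschenhagen et al. (2021). The latter bound each logit of the multi-class probit formula by the last-layer constant of Theorem 2.1, for bias-free networks and sufficiently large $\delta$. Corollary 2.6(a), applied to each logit, gives their bound at every input and with biases. Theorem 2.4 dispenses with the probit formula.

Other methods change the model to control far-away confidence. They add density estimators (Meinke and Hein, 2020), a Gaussian process with cubically growing variance (Kristiadi et al., 2021), or an extra class (Rashid et al., 2024). Our results concern the unmodified network, and Theorem 2.5 describes what Gaussian weights alone can guarantee. Sub-network Laplace approximations were proposed by Daxberger et al. (2021), and Raha et al. (2026) compare their predictive variance with that of the full approximation. Corollary 2.7 gives a separate criterion for choosing the sub-network.

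The conservation law in Lemma A.1 is not ours. It is Theorem 1 of Tanaka et al. (2020), who use it for pruning, and it has precursors in Bach et al. (2015) and Liang et al. (2019). It expresses the rescaling symmetry of ReLU networks, whose effect on Laplace approximations is studied by Pal and Rai (2026). The energy principles for flows and potentials are classical (Lyons and Peres, 2016), and the multi-class argument uses the inequality of Ehrhard (1983). The event in the proof of Theorem 2.10(a) is a version of the dying-ReLU event studied at initialization by Lu et al. (2020). To our knowledge, the connection between confidence and effective resistance, and the matching constructions, are new.

## 4 Examples

**A deep, narrow network.** Take $n=2$ and $L=16$ bias-free layers, with hidden width one. Let $M_1=(1,0)$, $M_2=\dots=M_{16}=1$ and $\Sigma=I/16$. Then $R=1$. On the ray through $x=(1,0)$ we have $\|u\|=s_{\min}(J)=1$.

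| Quantity | Value |
|---|---|
| Bound (1) on the probit confidence | $\sigma(4\sqrt{8/\pi})\approx0.998$ |
| Theorem 2.3, probit confidence | $\sigma(\sqrt{8/\pi})\approx0.831$ |
| Theorem 2.3, $\mathrm{conf}^{\rm lin}$ | $\Phi(1)\approx0.841$ |
| Limit of $\mathrm{conf}^{\rm ex}$ | at least $\Phi(4)^{16}>0.999$ |

Both bounds of Theorem 2.3 are attained in the limit, since $F(\delta x)\sim\mathcal N(\delta,\delta^2)$. In the last row, $\Phi(4)^{16}$ is the probability that all sixteen weights along the path are positive.

**A residual network.** Take an input layer, any number of blocks with identity skip connections, and an output layer, all independent. The skip connections have resistance zero, so $R_\infty=1/c_{\rm first}+1/c_{\rm last}$. Randomness inside the blocks contributes nothing to the guarantee.

## 5 Conclusion

The worst-case confidence of a linearized Bayesian ReLU network is determined by an effective resistance. This gives bounds at every input and for any number of classes, and it identifies the sets of weights that must be random. The exact predictive distribution obeys a different law, governed in the mean-field case by a minimum cut.

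Two limitations remain. A bound that holds at every input also applies to the training points, so a large $R$ causes underconfidence there. Also, we have proved that the minimum-cut exponent is optimal only for binary multilayer perceptrons.

## Appendix A. Proofs

We write $\mathbf e_l$ for standard basis vectors. The variable $\Lambda$ is standard logistic and independent of everything else. It is symmetric, and $\sigma(t)=\mathbb P(t+\Lambda>0)$.

We first check that (4) defines a matrix. Choosing one directed path from a data node to each output gives a flow $j_0(t)$ that delivers $t$ and is linear in $t$. Every other flow delivering $t$ differs from it by an element of a fixed subspace. Least squares therefore gives a minimizer of the form $\sum_lt_lj^{(l)}$, and $R_{ll'}=j^{(l)\top}\Gamma j^{(l')}$. The same argument applies to $R_\infty$.

**Proof of Lemma 2.2.** (a) Up to a constant, the random variable in (2) is $d^\top\theta$ for some vector $d$. On the edges indexing the columns of $P$ we have $j=P^\top d$. The matrix $\Sigma^{-1/2}P\Gamma P^\top\Sigma^{-1/2}$ is an orthogonal projection, so $d^\top\Sigma d\ge d^\top P\Gamma P^\top d$.

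(b) Variances of independent terms add, so (3) gives (2). The first choice of $c_e$ satisfies (3) by Cauchy–Schwarz. The second does because $\operatorname{Var}(\beta^\top W_ea)=(\beta^\top U\beta)(a^\top Va)$.

(c) The variance is at least $\lambda\sum_e\|\beta_{e^+}\|^2\|a_{e^-}\|^2$, summed over the random edges, and $|j_e|\le\|M_e\|\|\beta_{e^+}\|\|a_{e^-}\|$. ∎

**Lemma A.1** (Covariance domination). *For every $x$, with $D=\operatorname{diag}(f_\mu(x))$,*

$$\operatorname{Cov}F(x)\succeq DRD.$$

*Moreover, $F(\delta x)/\delta$ converges for each $\theta$, and in $L^2$, to a Gaussian vector $F_\infty$. Its mean $s$ satisfies $f_\mu(\delta x)=\delta s+\mathrm{const}$ for large $\delta$, and*

$$\operatorname{Cov}F_\infty\succeq\operatorname{diag}(s)R_\infty\operatorname{diag}(s).$$

*Proof.* Run the network at $\theta=\mu$, and let $S_v$ be the linear piece used at $v$, so that $a_v=S_vh_v$. Fix $\alpha\in\mathbb R^k$. Backpropagation for $\alpha^\top f$ sets $\beta_i=\alpha_i$ at output $i$ and

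$$\beta_v=S_v^\top\sum_{e^-=v}M_e^\top\beta_{e^+}$$

at hidden nodes. It gives

$$\alpha^\top F(x)=\alpha^\top f_\mu(x)+\sum_e\beta_{e^+}^\top(W_e-M_e)a_{e^-}.\tag{5}$$

Put $j_e=\beta_{e^+}^\top M_ea_{e^-}$. The sum of $j$ over the edges into $v$ is $\beta_v^\top h_v$. For hidden $v$, the sum over the outgoing edges is

$$\sum_{e^-=v}\beta_{e^+}^\top M_eS_vh_v=\beta_v^\top h_v .$$

Hence $j$ is a flow delivering $D\alpha$. By (2), (4) and (5),

$$\operatorname{Var}(\alpha^\top F(x))\ge j^\top\Gamma j\ge\alpha^\top DRD\alpha .$$

Now replace $x$ by $\delta x$. Suppose that $h_v$ is affine in $\delta$ for large $\delta$. Each of the finitely many convex cones then corresponds to an interval of values of $\delta$. So $S_v$ is eventually constant, and $a_v$ is eventually affine. By induction in topological order this holds at all nodes, and all $\beta_v$ are eventually constant. The convergence follows from (5).

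The flow $j/\delta$ converges to a flow delivering $\alpha\odot s$. The limit vanishes on the bias edges, because $j$ is eventually constant there. Dividing $\operatorname{Var}(\alpha^\top F(\delta x))\ge j^\top\Gamma j$ by $\delta^2$ and passing to the limit proves the last claim. ∎

In particular, $x$ is saturating exactly when $s\ne0$ (for $k=1$) or $s$ has a unique largest entry (for $k\ge2$).

We use Ehrhard's inequality (Ehrhard, 1983) in the following form. If $\gamma$ is the standard Gaussian measure and $A,A'$ are convex sets with measures in $(0,1)$, then

$$\Phi^{-1}\big(\gamma(\tfrac12A+\tfrac12A')\big)\ge\tfrac12\Phi^{-1}(\gamma(A))+\tfrac12\Phi^{-1}(\gamma(A')).$$

**Lemma A.2** (Symmetric noise). *Let $X$ be a possibly degenerate Gaussian vector and $K$ an open convex set. Let $Z$ be independent of $X$, with the same law as $-Z$. Then*

$$\mathbb P(X+Z\in K)\le\max\{\tfrac12,\mathbb P(X\in K)\}.$$

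*Proof.* Write $X=X(\xi)$ as an affine function of a standard Gaussian vector $\xi$. Put $A_y=\{\xi:X(\xi)+y\in K\}$ and $q(y)=\gamma(A_y)$. The sets $A_y$ are open and convex, and $\frac12A_y+\frac12A_{-y}\subseteq A_0$. By the symmetry of $Z$, it suffices to prove

$$q(y)+q(-y)\le\max\{1,2q(0)\}.$$

Assume that the left side exceeds one, so both sets have positive measure. If one of them has measure one, it is the whole space, because a proper open convex set lies in a half-space. Then $q(0)=1$.

Otherwise write $q(\pm y)=\Phi(r\pm t)$. Our assumption gives $r>0$, and Ehrhard's inequality gives $q(0)\ge\Phi(r)$. For $r>0$, differentiation shows that $\Phi(r+t)+\Phi(r-t)$ decreases in $|t|$. Hence $q(y)+q(-y)\le2\Phi(r)\le2q(0)$. ∎

Taking $K=(0,\infty)$ and $Z=\Lambda$, we obtain for every real Gaussian $X$ and finite $C\ge0$:

$$(\mathbb EX)^2\le C\operatorname{Var}X\quad\Longrightarrow\quad\mathbb E\,\sigma(\pm X)\le\Phi(\sqrt C).\tag{6}$$

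**Proof of Theorem 2.3.** The bounds are trivial when the resistance is zero. Otherwise Lemma A.1 gives $f_\mu(x)^2\le\operatorname{Var}F(x)/R$. This bounds $|z(x)|$ directly and $\mathrm{conf}^{\rm lin}(x)$ through (6).

For saturating $x$ and $R_\infty>0$, we have $\operatorname{Var}F_\infty\ge R_\infty s^2>0$. Put $r=|s|/\sqrt{\operatorname{Var}F_\infty}\le R_\infty^{-1/2}$. Then $|z(\delta x)|\to\sqrt{8/\pi}\,r$, and bounded convergence gives $\mathrm{conf}^{\rm lin}(\delta x)\to\Phi(r)$. ∎

**Proof of Theorem 2.4.** Let $K_i=\{y:y_i>y_l\text{ for all }l\ne i\}$. For every $y\in\mathbb R^k$,

$$\mathrm{softmax}(y)_i\le\sigma\big(\min_{l\ne i}(y_i-y_l)\big)=\mathbb P(y+\Lambda\mathbf e_i\in K_i).$$

By Lemma A.1, $F(x)$ has the law of $f_\mu(x)\odot Y+Z$. Here $Z$ is an independent centered Gaussian with covariance $\operatorname{Cov}F(x)-DRD$. The vector $Z+\Lambda\mathbf e_i$ is symmetric, so Lemma A.2 gives

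$$p_i^{\rm lin}(x)\le\max\{\tfrac12,\mathbb P(f_\mu(x)\odot Y\in K_i)\}.$$

The choice $b=\mathbf e_i$ shows $B_i(R)\ge\mathbb P(Y_i>0)\ge\frac12$. This proves the first claim.

Let $x$ be saturating, and let $s_i$ be the unique largest entry of $s$. For $l\neq i$, the Gaussian $F_{\infty,i}-F_{\infty,l}$ has positive mean, so it is nonzero almost surely. Bounded convergence gives $p_i^{\rm lin}(\delta x)\to\mathbb P(F_\infty\in K_i)$. By the same decomposition applied to $F_\infty$, this limit is at most $B_i(R_\infty)$. For any other class $l$,

$$\limsup_{\delta\to\infty} p_l^{\rm lin}(\delta x)\le\mathbb P(F_{\infty,l}>F_{\infty,i})\le\tfrac12\le B_l(R_\infty).$$

Finally, $b\odot Y\in K_i$ implies $b_iY_i-b_lY_l>0$. With $t=(b_i,-b_l)$, this Gaussian variable has mean $t^\top\mathbf 1$ and variance $t^\top R_{\{i,l\}}t$. If $t=0$ the event is empty. Otherwise Cauchy–Schwarz gives the last claim. ∎

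**Proof of Theorem 2.5.** The upper bounds have been proved. We construct networks whose flows approach the minimizers in (4).

*Step 1: nonzero inflows.* Let $j^{(l)}$ be the minimizing flows for $R_\infty$, where $j^{(l)}$ delivers $\mathbf e_l$. By the assumption on the outputs, $j^{(l)}$ vanishes on all edges into the other outputs. Let $\bar j^{(l)}$ be the average of the indicator vectors of all directed paths from a data node to output $l$. Every hidden node lies on such a path. Put

$$\tilde j^{(l)}=(1-\eta)j^{(l)}+\eta\bar j^{(l)},\qquad T_v^{(l)}=\sum_{e^+=v}\tilde j_e^{(l)} .$$

For hidden $v$, the inflow $T_v^{(l)}$ is affine in $\eta$ and positive at $\eta=1$. It is therefore nonzero for all sufficiently small $\eta>0$.

*Step 2: the Gaussian.* Fix $b\in\mathbb R^k$ with distinct nonzero entries. Put $\nu(e,l)=\mathbf e_l$ if $e^-$ is hidden, and $\nu(e,l)=\mathbf e_1$ if $e^-$ is an input. Define

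$$M_e=\sum_{l=1}^k\frac{\tilde j_e^{(l)}}{T_{e^+}^{(l)}}\,\mathbf e_l\,\nu(e,l)^\top\quad\text{if }e^+\text{ is hidden},$$

$$M_e=b_l\,\tilde j_e^{(l)}\,\nu(e,l)^\top\quad\text{if }e^+\text{ is output }l .$$

Let $W_e=(1+\zeta_e)M_e$ with $\zeta\sim\mathcal N(0,\Gamma)$. Then (2) holds with equality.

*Step 3: the logits.* Take the input $\delta\mathbf 1$. All bias weights are zero. By forward induction, the first $k$ coordinates of each hidden $h_v$ equal $\delta$, and $f_\mu(\delta\mathbf 1)=\delta b$. In particular, $\mathbf 1$ is saturating.

Now backpropagate from output $l$. By backward induction and conservation of $\tilde j^{(l)}$, at each hidden node

$$\beta_v=b_l\sum_{e^-=v}\tilde j_e^{(l)}\,\mathbf e_l=b_lT_v^{(l)}\mathbf e_l .$$

Thus $\beta_{e^+}^\top M_ea_{e^-}=\delta b_l\tilde j_e^{(l)}$ on every edge, and (5) becomes

$$F(\delta\mathbf 1)=\delta\,b\odot Y^\eta,\qquad Y_l^\eta=1+\zeta^\top\tilde j^{(l)} .$$

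As $\eta\to0$, the covariance of $Y^\eta$ tends to $R_\infty$.

*Step 4: the limits.* For $k=1$, the two limits as $\delta\to\infty$ are $(\frac\pi8\operatorname{Var}Y^\eta)^{-1/2}$ and $\Phi((\operatorname{Var}Y^\eta)^{-1/2})$. Letting $\eta\to0$ gives the claim.

For $k\ge2$, the entries of $b\odot Y^\eta$ are almost surely distinct, so $p_i^{\rm lin}(\delta\mathbf 1)\to\mathbb P(b\odot Y^\eta\in K_i)$. Since $K_i$ is open, the lower limit of this probability as $\eta\to0$ is at least $\mathbb P(b\odot Y\in K_i)$, where $Y\sim\mathcal N(\mathbf 1,R_\infty)$. The latter probability is lower semicontinuous in $b$. Its supremum over the dense set of allowed $b$ is therefore $B_i(R_\infty)$.

For the bounds in terms of $R$ with $k=1$, start from the minimizing flow for $R$, and repeat Steps 1–3 with $\delta=1$. The constant node now carries the same value as the data coordinates, so the inductions remain valid with nonzero biases. They give $F(\mathbf 1)=bY^\eta$ with $\operatorname{Var}Y^\eta\to R$. Let $b\to\infty$ and then $\eta\to0$. ∎

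**Proof of Corollary 2.6.** (a) The case $\mu=0$ is trivial. Otherwise, every flow delivering $1$ has value $1$ on the last edge. Lemma 2.2(b) gives $R=1/(\mu^\top\Sigma^{-1}\mu)$, and Theorem 2.3 applies.

(b) Use one node per layer, and put $\lambda=\lambda_{\min}(\Sigma)$. The only flow that delivers $1$ and avoids the bias edges has value $1$ on each layer. Lemma 2.2(c) gives $R_\infty=\lambda\sum_\ell\|M_\ell\|^{-2}$, which proves the first claim.

For the second, note that $u^\top=M_LS_{L-1}\cdots S_1M_1$ and $s=u^\top x\ne0$. By assumption there is a unit vector $y$ with $S_1M_1y=0$. The vector $J^\top y$ is the gradient of $u^\top y$ in the parameters. Its first-layer block is $\beta_1y^\top$, and its other blocks vanish. Hence $s_{\min}(J)\le\|\beta_1\|$.

We have

$$\operatorname{Var}F(\delta x)\ge\lambda\sum_{\ell=1}^L\|\beta_\ell\|^2\|a_{\ell-1}\|^2 .$$

Divide by $\delta^2$. The first summand becomes $\|\beta_1\|^2\|x\|^2\ge s^2s_{\min}(J)^2/\|u\|^2$. For $\ell\ge2$, the proof of Lemma A.1 gives $\beta_\ell^\top M_\ell a_{\ell-1}/\delta\to s$, so the limit of that summand is at least $s^2/\|M_\ell\|^2$. Insert this lower bound for $\operatorname{Var}F_\infty$ in $\lim|z(\delta x)|=|s|/\sqrt{\frac\pi8\operatorname{Var}F_\infty}$. ∎

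**Proof of Corollary 2.7.** Suppose that an undirected path of zero-resistance edges joins an input to the output. Send one unit along it, with value $+1$ or $-1$ according to the direction of each edge. This is a flow that delivers $1$ with zero energy, so $R=0$.

Conversely, if $R=0$, some flow $j$ delivering $1$ is supported on zero-resistance edges. Consider the connected component of the output in the support of $j$. The sum of inflow minus outflow over its nodes is zero, since each edge is counted once with each sign. If the component contained no input, this sum would be $1$. So it contains an input. The same argument without the bias edges treats $R_\infty$. ∎

**Proof of Proposition 2.8.** Let $n=1$, $x=1$ and $f_\theta(x)=\sum_{r=1}^dw_r\max(v_rx,0)$. Let the pairs $(w_r,v_r)$ be independent Gaussians with means $(\eta,\eta)$, unit variances and correlation $\frac12$. The eigenvalues of $\Sigma$ are $\frac12$ and $\frac32$.

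For $\eta=0$, each summand of $f_\theta(1)$ has mean $\frac12\mathbb E\max(v_r,0)^2=\frac14$. By the law of large numbers we can fix $d$ with $\mathbb P(f_\theta(1)>0)>1-\varepsilon$. This inequality persists for small $\eta>0$, since the law of $\theta$ is continuous in $\eta$ in total variation. As $f_\theta(\delta)=\delta f_\theta(1)$, the limiting exact confidence exceeds $1-\varepsilon$.

For $\eta>0$ we have $u=d\eta^2$ and $s_{\min}(J)=\eta\sqrt{2d}$. The right side of (1) therefore tends to zero with $\eta$. ∎

**Proof of Theorem 2.9.** For $k=1$ let $X=\pm f_\theta(x)$, according to the class. For $k\ge2$ let $X$ be the difference between logit $i$ and the other chosen logit. In both cases $p_i^{\rm ex}(x)\le\mathbb E\,\sigma(X)$.

Given the other parameters, $X=w^\top\phi$ for a fixed vector $\phi$, and $w\sim\mathcal N(\bar w,Q)$, where $\bar w$ is the conditional mean. Cauchy–Schwarz and (6) give

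$$p_i^{\rm ex}(x)\le\mathbb E\,\Phi\big(\sqrt{\bar w^\top Q^{-1}\bar w}\big).$$

The function $t\mapsto\Phi(\sqrt t)$ is concave on $[0,\infty)$, and $\mathbb E\,\bar w\bar w^\top=\mu_w\mu_w^\top+\Sigma_w-Q$. Jensen's inequality finishes the proof. ∎

**Proof of Theorem 2.10(a).** The function $H(t)=\log\Phi(-\sqrt t)$ is decreasing and convex on $[0,\infty)$. Indeed, for $t>0$,

$$H'(t)=-\Big(2\int_0^\infty\mathrm e^{-y-y^2/(2t)}\,dy\Big)^{-1},$$

and the integral increases with $t$.

Assume $\kappa<\infty$. Fix a class $i$ and a minimizing set $\mathcal C$. In this proof, activations refer to the random network $f_\theta$. For $v\in\mathcal C$ put

$$X_v=\sum_{e^+=v,\ e^-\notin\mathcal C}W_ea_{e^-},\qquad\kappa_v=\sum_{e^+=v,\ e^-\notin\mathcal C}c_e .$$

If $v$ is hidden or is output $i$, let $A_v$ be the event that all coordinates of $X_v$ are nonpositive. At the other outputs, let $A_v=\{X_v\ge0\}$. For $k=1$, choose at the output the weak inequality that disfavors the given class.

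On $\bigcap_{v\in\mathcal C}A_v$, induction in topological order shows that $h_v=X_v$ for all $v\in\mathcal C$, and that $a_v=0$ for all hidden $v\in\mathcal C$. On this event the network gives class $i$ probability at most $\frac12$.

Reveal the incoming weights of the nodes in topological order. Conditionally on the earlier nodes, the $n_v$ coordinates of $X_v$ are independent Gaussians, say with means $m_r$ and variances $\omega_r$. By (3) and Cauchy–Schwarz,

$$\Big(\sum_r\beta_rm_r\Big)^2\le\kappa_v\sum_r\beta_r^2\omega_r\quad\text{for all }\beta .$$

Thus $m_r=0$ whenever $\omega_r=0$. Choosing $\beta_r=m_r/\omega_r$ gives $\sum_rm_r^2/\omega_r\le\kappa_v$, with the convention $0/0=0$. Coordinate $r$ has the required sign with probability at least $\exp H(m_r^2/\omega_r)$. Since $H$ is convex and decreasing, the conditional probability of $A_v$ is at least $\exp(n_vH(\kappa_v/n_v))$.

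Put $\kappa_v=0$ for the hidden nodes outside $\mathcal C$. Using $H\le0$ and convexity once more, we get

$$\mathbb P\Big(\bigcap_{v\in\mathcal C}A_v\Big)\ge\exp\Big(\sum_{v\text{ non-input}}n_vH(\kappa_v/n_v)\Big)\ge\exp\big(NH(\kappa/N)\big).$$

This is the claim. ∎

**Proof of Theorem 2.10(b).** Let the widths be $n_0,\dots,n_L$, with $n_L=1$, and let $o_\ell=\mathbf 1/\sqrt{n_\ell}\in\mathbb R^{n_\ell}$. Take $x=o_0$ and

$$W_\ell=o_\ell o_{\ell-1}^\top+c_\ell^{-1/2}\,\Xi_\ell ,$$

where the matrices $\Xi_\ell$ have independent standard Gaussian entries. Then (3) holds with $c_\ell$.

Let $\hat a_\ell=a_\ell/\|a_\ell\|$, or $\hat a_\ell=o_\ell$ if $a_\ell=0$. Conditionally on the earlier layers, $\xi_\ell=\Xi_\ell\hat a_{\ell-1}$ is a standard Gaussian vector. So the $\xi_\ell$ are independent, and $\sum_\ell\|\xi_\ell\|^2\sim\chi_N^2$.

Work on the event that this sum is less than $\kappa$. Put

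$$\tau_\ell=\|\xi_\ell\|/\sqrt{c_\ell},\qquad q_\ell=\tau_1^2+\dots+\tau_\ell^2 .$$

Then $q_0=0$ and $q_L<1$. We claim that for each $\ell$,

$$a_\ell\ne0\qquad\text{and}\qquad\gamma_\ell:=o_\ell^\top\hat a_\ell\ge\sqrt{1-q_\ell}.$$

This holds for $\ell=0$. If it holds for $\ell-1$, then

$$h_\ell=\|a_{\ell-1}\|\big(\gamma_{\ell-1}o_\ell+c_\ell^{-1/2}\xi_\ell\big),\qquad\tau_\ell^2<1-q_{\ell-1}\le\gamma_{\ell-1}^2 .$$

Hence $o_\ell^\top h_\ell>0$. Let $\vartheta$ be the angle between $h_\ell$ and $o_\ell$. The point $\gamma_{\ell-1}o_\ell$ lies within distance $\tau_\ell$ of the line spanned by $h_\ell$, so

$$\sin^2\vartheta\le\frac{\tau_\ell^2}{\gamma_{\ell-1}^2}\le\frac{\tau_\ell^2}{1-q_{\ell-1}}\le q_\ell .$$

The last step uses $q_\ell(1-q_{\ell-1})-\tau_\ell^2=q_{\ell-1}(1-q_\ell)\ge0$. Applying ReLU does not decrease the inner product with $o_\ell$ and does not increase the norm. This proves the claim.

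For $\ell=L$, the claim says $f_\theta(x)>0$. Since $f_\theta(\delta x)=\delta f_\theta(x)$, the limiting confidence is at least $\mathbb P(\chi_N^2<\kappa)$.

For $\kappa\ge N$, the upper bound on $G$ is the Chernoff bound $\mathbb P(\chi^2_N\ge\kappa)\le(\mathrm e\kappa/N)^{N/2}\mathrm e^{-\kappa/2}$. The lower bound follows from part (a) and the tail estimate $\Phi(-t)\ge(8\pi t^2)^{-1/2}\mathrm e^{-t^2/2}$, valid for $t\ge1$. ∎

**Proof of Proposition 2.11.** Let $g$ be admissible in the definition of $C_0$, and put $\Delta_e=g(e^+)-g(e^-)$. Summation by parts shows that $j^\top\Delta=t$ for every flow $j$ delivering $t$. Since $\Delta$ vanishes on the fixed edges, we may restrict all vectors to the trainable ones. Cauchy–Schwarz, applied to a minimizing flow that delivers $1$, gives

$$\frac1R\le\Delta^\top\Gamma^{-1}\Delta=\sigma_0^{-2}\sum_e\|\mu_e\|^2\Delta_e^2+\sum_i\sigma'(\rho_i)\,(d_i^\top P\Delta)^2 .$$

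On the trainable edges, $P^\top d_i$ is the flow from Lemma A.1 at $x_i$. Hence $d_i^\top P\Delta=f_\mu(x_i)$. Minimizing over $g$ proves the first claim.

Let $\mu_w$ be the mean of the last-layer parameters. Taking $g$ to be the indicator of the output gives $C_0\le\|\mu_w\|^2$. The logit is linear in these parameters, so the inner product of the stationarity equation with $\mu_w$ reads

$$\|\mu_w\|^2/\sigma_0^2=\sum_i\rho_i\,\sigma(-\rho_i).$$

For every real $\rho$, we have $\rho\sigma(-\rho)\le1/\mathrm e$ and $\rho^2\sigma'(\rho)\le\rho^2\mathrm e^{-|\rho|}\le4/\mathrm e^2$. Since $1/\mathrm e+4/\mathrm e^2<1$, we obtain $1/R\le m$, and Theorem 2.3 applies.

For the last claim, take $f_\theta(x)=\theta x$, with $m$ copies of the example $(1,1)$ and $\sigma_0^{-2}=m\,\sigma(-1)$. The posterior mode is $\mu=1$, and

$$\Sigma^{-1}=m\big(\sigma(-1)+\sigma'(1)\big)>0.46\,m .$$

The confidence at $\delta$ tends to $\Phi(\Sigma^{-1/2})$ as $\delta\to\infty$. ∎
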